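# A Short Convergence Proof for Two-layer ReLU Networks with Identity Mapping

Claude

*Autonomous unpublished manuscript*

**Abstract**

Li and Yuan proved that stochastic gradient descent (SGD) recovers a two-layer ReLU teacher network with identity mapping, when the input is Gaussian and the teacher and initial weights have small constant spectral norm. Their proof rests on some forty auxiliary statements.

In this paper, we give a self-contained proof with three lemmas and one induction. We integrate along the segment from the student to the teacher, which exhibits the gradient as a linear expression in the weight error. One matrix identity then controls the gradient in the spectral and Frobenius norms at once, and it serves both phases of the convergence. The proof also allows step sizes up to $1/(3d)$ in dimension $d$, where the original needs $O(1/d^2)$.

## 1 Introduction

The teacher-student model with Gaussian input is a basic test of our understanding of neural network training. Its loss can have spurious local minima even for an orthonormal teacher [5], so the outcome of SGD depends on the starting point. Li and Yuan [4] showed that an identity mapping supplies a good one. They study the network

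$$f(x,W)=\|\mathrm{ReLU}((I+W)^\top x)\|_1,\qquad x\sim\mathcal N(0,I),\quad W\in\mathbb R^{d\times d},\tag{1}$$

trained against a teacher $W^*$ with the squared loss, which we write as

$$\mathsf L(W)=\pi\,\mathbb E_x\big[(f(x,W)-f(x,W^*))^2\big].\tag{2}$$

The loss displayed in [4] is $\mathsf L/\pi$, while the gradient formula used there is that of $\mathsf L$. We cover both normalizations.

The basin in their theorem is a spectral norm ball whose radius does not depend on $d$. The initial Frobenius distance to the teacher may therefore be of order $\sqrt d$, and the gradient may point the wrong way. Convergence has two phases: first a potential function $g$ becomes small, and then $W$ approaches $W^*$.

The original proof approximates the gradient twice. It estimates the errors separately for the two phases, with the help of a planar geometry lemma and many numerical bounds. We replace this machinery by one expansion of the gradient (Lemma A.1). Its error terms are matrix products with a visibly small factor. Phase II then follows from the spectrum of one self-adjoint map, and Phase I from the invariance of a region defined by three inequalities.

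### Related Work

**The original analysis.** The theorem, the two phases, the potential $g$ and the auxiliary vector $s$ are due to Li and Yuan [4]. So is the leading part of our expansion: their Lemma C.1 gives it with an additive error in spectral norm. Our error is proportional to $W^*-W$ in both norms, which makes a separate analysis of Phase II unnecessary. We use no result of [4], and we know of no other proof of their theorem.

**Gaussian formulas.** Closed forms for the loss and its gradient appear in [2, 8, 1]. The matrix in our Lemma 2.2 is, up to scale, a block of the Hessian computed by Safran and Shamir [5]. We include its derivation.

**Local convergence.** Strong convexity near the teacher is proved in [10, 9], in neighborhoods that shrink with the width. For an orthonormal teacher, Safran, Yehudai and Shamir [6] bound the Hessian at the optimum from below by $\frac14-\frac1{2\pi}$. Up to scale, this is our constant $\mu$. Jagatap and Hegde [3] study networks with identity mapping under alternating minimization instead of SGD.

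## 2 Preliminaries

Let $u$ be the all-one vector and $\bar v=v/\|v\|_2$. For a matrix $X$, let $\overline X$ be $X$ with normalized columns, and let $\mathrm{Diag}(X)$ and $\mathrm{Off}(X)$ be its diagonal and off-diagonal parts. We write $X\circ Y$ for the entrywise product and $\langle X,Y\rangle=\mathrm{Tr}(X^\top Y)$.

A formula with an unsubscripted norm $\|\cdot\|$ holds both for the spectral norm $\|\cdot\|_2$ and for the Frobenius norm $\|\cdot\|_F$. We use the standard inequalities

$$\|XY\|,\ \|YX\|,\ \|X\circ Y\|\le\|X\|_2\|Y\|,\qquad \|\mathrm{Diag}(Y)\|\le\|Y\|,\qquad\|\mathrm{Off}(Y)\|\le2\|Y\|.\tag{3}$$

The bound on $X\circ Y$ is Schur's [7]. It holds in spectral norm because $X\circ Y$ is a submatrix of $X\otimes Y$, and in Frobenius norm because $|X_{ij}|\le\|X\|_2$.

If $D$ is the diagonal matrix of column norms of $I+W$, then $\|D-I\|_2\le\|W\|_2$. Hence

$$\|\overline{I+W}-I\|_2=\|(W+I-D)D^{-1}\|_2\le3\|W\|_2\qquad\text{when }\|W\|_2\le\tfrac13.\tag{4}$$

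**Definition 2.1.** *Let $w_i,w_i^*$ be the columns of $W,W^*$. Put*

$$H=W^*-W,\qquad g=g(W)=\sum_{i=1}^d\big(\|e_i+w_i^*\|_2-\|e_i+w_i\|_2\big),\qquad s=\tfrac\pi2Hu.$$

*Also put $\mathcal T(X)=X^\top-2\,\mathrm{Diag}(X)$ and $\mu=\frac\pi2-1\in(0.57,0.58)$.*

The map $\mathcal T$ transposes a matrix and negates its diagonal, so it is a self-adjoint isometry for $\langle\cdot,\cdot\rangle$. The gradient of $g$ is $-\overline{I+W}$. Thus, for $\|W\|_2,\|W'\|_2<1$,

$$g(W)-g(W')=\langle N(W,W'),W'-W\rangle,\qquad N(W,W')=\int_0^1\overline{I+W+\tau(W'-W)}\,d\tau.\tag{5}$$

The columns of $N(W,W')$ have norm at most $1$.

We need one Gaussian integral. For unit vectors $a,b$, let

$$K(a,b)=2\pi\,\mathbb E\big[\mathbb 1_{\langle a,x\rangle>0}\,\mathbb 1_{\langle b,x\rangle>0}\,xx^\top\big].$$

By symmetry, $K(a,a)=\pi I$.

**Lemma 2.2.** *Let $a,b$ be unit vectors at angle $\theta\in(0,\pi)$. With $c=\cos\theta$, $p=\overline{a+b}$ and $q=\overline{a-b}$,*

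$$K(a,b)=(\pi-\theta)I+\sin\theta\,(pp^\top-qq^\top)=\Big(\frac\pi2+\arcsin c\Big)I+\frac{ab^\top+ba^\top-c(aa^\top+bb^\top)}{\sqrt{1-c^2}}.$$

*Proof.* In the plane of $a$ and $b$, the indicators cut out a wedge of angle $\omega=\pi-\theta$ bisected by $p$. Polar coordinates give $p^\top Kp=2\int_{-\omega/2}^{\omega/2}\cos^2\varphi\,d\varphi=\omega+\sin\theta$, and likewise $q^\top Kq=\omega-\sin\theta$. Each direction orthogonal to the plane gives $\omega$, and mixed moments vanish by reflection. For the second form, substitute $p=(a+b)/\sqrt{2+2c}$ and $q=(a-b)/\sqrt{2-2c}$. □

As in [4], SGD is the iteration

$$W_{t+1}=W_t-\eta_t\big(\nabla\mathsf L(W_t)+E_t\big),$$

where $\eta_t>0$, the noise $E_t$ has mean zero given the past, and $\|E_t\|_F\le\varepsilon$. A subscript $t$ denotes the value at step $t$. We keep their abbreviations $G_2=6d\gamma+\varepsilon$, $G_F=6d^{1.5}\gamma+\varepsilon$ and $\delta=0.03$, where $\gamma$ is the constant of the next theorem.

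## 3 Main Theorem

**Theorem 3.1** (Main Theorem; [4, Theorem 3.1]). *There are constants $\gamma>\gamma_0>0$ with the following property. Let $d\ge100$, $\|W_0\|_2,\|W^*\|_2\le\gamma_0$ and $\varepsilon\le\gamma^2$. Run SGD on $\mathsf L$ or on $\mathsf L/\pi$ with step sizes at most $\frac1{3d}$. This includes all step sizes at most $\gamma^2/G_2^2$.*

1. *(Phase I) With a constant step size $\eta$, the potential $|g_t|$ decreases at every step until it is below $197\gamma^2$. This takes at most $\frac1{16\eta}$ steps, and $|g_t|$ stays below $197\gamma^2$ afterwards.*
2. *(Phase II) Count steps from the end of Phase I. If $\alpha>0$, $T^\alpha\log T\ge\frac{36d}{100^4(1+\alpha)G_F^2}$, and the step size is $\eta=\frac{(1+\alpha)\log T}{\delta T}$, then*
$$\mathbb E\|W_T-W^*\|_F^2\le\frac{100^2(1+\alpha)G_F^2\log T}{9T}.$$

**Remarks.** The statement in [4] mentions the cap $\eta\le\gamma^2/G_2^2\le1/(36d^2)$ only for Phase I, but the proof assumes it in Phase II as well (Lemma C.7 there). Some cap is necessary, as we show in Appendix C.

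As in [4], the theorem asserts only the existence of $\gamma$ and $\gamma_0$. Our proof works for every sufficiently small $\gamma$, with $\gamma_0=\gamma^2/3$. We do not claim the numerical values chosen in their appendix.

We derive the theorem from one statement for each phase. They are proved in Appendices B and C.

**Theorem 3.2** (Phase I). *There is a constant $r_0\in(0,10^{-5})$ with the following property. Let $0<r\le r_0$, $d\ge100$, $\|W_0\|_2,\|W^*\|_2\le r/3$, $\varepsilon\le\pi r$, and $\eta_t\le\frac1{3d}$ for all $t$. Then SGD on $\mathsf L$ satisfies, for every $t$ and every realization of the noise,*

$$\|H_t\|_2\le60r,\qquad\|H_t\|_F\le r\sqrt d,\qquad|g_{t+1}|\le\big(1-\tfrac12\eta_td\big)\max\{|g_t|,197r\}.$$

**Theorem 3.3** (Phase II). *In the setting of Theorem 3.2, whenever $|g_t|\le197r$,*

$$\mathbb E\big[\|H_{t+1}\|_F^2\,\big|\,\text{past}\big]\le\big(1-\tfrac12\eta_t\big)\|H_t\|_F^2+\eta_t^2\varepsilon^2.$$

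*Proof for Theorem 3.1.* Take $r=\gamma^2\le r_0$ and $\gamma_0=r/3$. For $\kappa\in\{1,\pi\}$, SGD on $\mathsf L/\kappa$ is SGD on $\mathsf L$ with step size $\eta/\kappa$ and noise bound $\kappa\varepsilon\le\pi r$. So both theorems apply.

By Theorem 3.2, $|g_t|$ shrinks by the factor $1-\eta d/(2\kappa)$ while it is at least $197r$. Once below $197r$, it stays below. Let $n=\lfloor\frac1{16\eta}\rfloor$, so that $n\eta/\kappa\ge(\frac1{16}-\frac1{300})/\pi>\frac1{100}$. We have $|g_0|\le d\|H_0\|_2\le dr$. If Phase I has not ended before step $n$, then

$$|g_n|\le rd\,e^{-d/200}\le200r/e<197r.$$

This proves the first part.

The bound claimed in the second part equals $\beta=\eta G_F^2/\delta$, and the condition on $T$ reads $dT^{-1-\alpha}\le2500\beta$. Iterate Theorem 3.3 from the end of Phase I, where $\|H\|_F^2\le r^2d$. Since $\frac1{2\kappa}>\delta$, $e^{-\delta\eta T}=T^{-1-\alpha}$ and $\varepsilon\le G_F$,

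$$\mathbb E\|H_T\|_F^2\le e^{-\eta T/(2\kappa)}r^2d+2\kappa\eta\varepsilon^2\le r^2dT^{-1-\alpha}+2\pi\delta\beta\le(2500r^2+0.19)\beta\le\beta.\qquad\square$$

## 4 Overview of the Proofs

**General Picture.** Lemma A.1 shows that, in a spectral norm ball of constant radius,

$$-\nabla\mathsf L(W)=\tfrac\pi2H+\mathcal T(H)+su^\top+g\,\overline{I+W}+R,\qquad\|R\|\le0.001\|H\|.$$

Since $\mathcal T$ is an isometry, the first two terms contract $\|H\|_F$ at rate $\mu=\frac\pi2-1$. The third term only helps, and the fourth costs at most $2|g|$ in the rate. This is all of Phase II.

**Staying in the ball.** The map $\mathcal T$ can increase the spectral norm of $H$, by at most $2\|\mathrm{Diag}(H)\|_2$. The diagonal is driven by $s$ and $g$, and these are driven by $\|H\|_F/\sqrt d$. So we follow three norms of $H$.

Initially $z=\|s\|_2+|g|$ can be of order $rd$, but it decays at a rate of order $d$. We add a multiple of $z/d$ to each norm. The decay of the added term cancels the effect of $s$ and $g$, and the three sums obey bounds that are preserved by every step.

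## 5 Discussions

The input distribution enters only through the expansion in Lemma A.1, and the randomness of the noise only through one cross term in Theorem 3.3. In particular, Theorem 3.2 holds for adversarial bounded noise. Without noise, Theorem 3.3 gives linear convergence: with $\eta=\frac1{3d}$, gradient descent reaches Frobenius error $\xi<1$ in $O(d\log(d/\xi))$ steps. We have not tried to optimize the radius of the basin.

## References

[1] A. Brutzkus and A. Globerson. Globally optimal gradient descent for a ConvNet with Gaussian inputs. ICML, 2017.

[2] Y. Cho and L. Saul. Kernel methods for deep learning. NIPS, 2009.

[3] G. Jagatap and C. Hegde. Learning ReLU networks via alternating minimization. arXiv:1806.07863.

[4] Y. Li and Y. Yuan. Convergence analysis of two-layer neural networks with ReLU activation. NIPS, 2017. arXiv:1705.09886.

[5] I. Safran and O. Shamir. Spurious local minima are common in two-layer ReLU neural networks. ICML, 2018. arXiv:1712.08968.

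[6] I. Safran, G. Yehudai and O. Shamir. The effects of mild over-parameterization on the optimization landscape of shallow ReLU neural networks. COLT, 2021. arXiv:2006.01005.

[7] I. Schur. Bemerkungen zur Theorie der beschränkten Bilinearformen mit unendlich vielen Veränderlichen. J. Reine Angew. Math. 140, 1911.

[8] Y. Tian. An analytical formula of population gradient for two-layered ReLU network and its applications in convergence and critical point analysis. ICML, 2017. arXiv:1703.00560.

[9] X. Zhang, Y. Yu, L. Wang and Q. Gu. Learning one-hidden-layer ReLU networks via gradient descent. AISTATS, 2019. arXiv:1806.07808.

[10] K. Zhong, Z. Song, P. Jain, P. Bartlett and I. Dhillon. Recovery guarantees for one-hidden-layer neural networks. ICML, 2017.

## A Expanding the Gradient

**Lemma A.1.** *There is an absolute constant $\rho\in(0,\frac1{3000}]$ such that, if $\|W\|_2,\|W^*\|_2\le\rho$ and $B=\overline{I+W}$, then*

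$$-\nabla\mathsf L(W)=\tfrac\pi2H(I+uu^\top)+\mathcal T(H)+gB+R,\qquad\|R\|\le0.001\|H\|\ \text{ in both norms.}$$

*Proof.* For $\tau\in[0,1]$, let $A=\overline{I+W+\tau H}$. Write $a_i,b_i,h_i$ for the columns of $A,B,H$. Integrating the derivative of ReLU gives

$$f(x,W^*)-f(x,W)=\int_0^1\sum_i\mathbb 1_{\langle a_i,x\rangle>0}\,\langle h_i,x\rangle\,d\tau.$$

Hence the $j$-th column of the negative gradient is

$$-\nabla\mathsf L(W)_j=2\pi\,\mathbb E\big[(f(x,W^*)-f(x,W))\,\mathbb 1_{\langle b_j,x\rangle>0}\,x\big]=\int_0^1\sum_iK(a_i,b_j)h_i\,d\tau.\tag{6}$$

Fix $\tau$. All implied constants below are absolute. Call a matrix *small* if its spectral norm is $O(\rho)$. Write $X\approx Y$ if $\|X-Y\|=O(\rho)\|H\|$ in both norms. The inequalities (3) give the following rule.

> A product of boundedly many matrices is $\approx0$ if one factor is $H$, another is small, and the rest have spectral norm $O(1)$. The products may be ordinary or entrywise, and transposes, Diag and Off may be applied along the way.

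By (4), $A-I$ and $B-I$ are small. Therefore $C=\mathrm{Off}(A^\top B)$ is small. So is the diagonal matrix $\Theta$ whose $j$-th entry is the angle between $a_j$ and $b_j$. Put $\Lambda=\mathrm{Diag}(A^\top H)$, and note that it contains one factor $H$.

**The terms $i\ne j$.** The second form in Lemma 2.2 reads

$$K(a,b)=\tfrac\pi2I+ab^\top+ba^\top+\phi_1(c)I+c\,\phi_2(c)(ab^\top+ba^\top)-\phi_3(c)(aa^\top+bb^\top),$$

where

$$\phi_1(c)=\arcsin c,\qquad\phi_2(c)=\frac{(1-c^2)^{-1/2}-1}{c},\qquad\phi_3(c)=\frac c{\sqrt{1-c^2}}.$$

Each $\phi_k$ is a power series with no constant term and with coefficients in $[0,1]$. Let $\Phi_k$ be $\phi_k$ applied entrywise to $C$. It has zero diagonal. It is also small, since $\|\Phi_k\|_2\le\sum_{m\ge1}\|C\|_2^m$ by (3).

Taking the eight terms of $K$ in order, the matrix with columns $\sum_{i\ne j}K(a_i,b_j)h_i$ is exactly

$$\begin{aligned}
&\tfrac\pi2H(uu^\top-I)+A\,\mathrm{Off}(H^\top B)+B\big(\mathrm{Tr}(\Lambda)I-\Lambda\big)\\
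&\quad+H\Phi_1+A\big(C\circ\Phi_2\circ(H^\top B)\big)+B\,\mathrm{Diag}(C^\top\Lambda\Phi_2)-A\Lambda\Phi_3-B\,\mathrm{Diag}(B^\top H\Phi_3).
\end{aligned}$$

By the rule, every term on the second line is $\approx0$. The rule also lets us replace $A$ and $B$ by $I$ to get

$$A\,\mathrm{Off}(H^\top B)-B\Lambda\approx\mathrm{Off}(H^\top)-\mathrm{Diag}(H)=\mathcal T(H).$$

**The terms $i=j$.** Let $P=\overline{A+B}$. Applying (4) to $\frac12(A+B)$ shows that $\|P\|_2=O(1)$. If $a_j\ne b_j$, then $h_j$ lies in the plane of $a_j$ and $b_j$, on which $pp^\top-qq^\top$ acts as $2pp^\top-I$. If $a_j=b_j$, then $K(a_j,b_j)=\pi I$. So by the first form in Lemma 2.2, the matrix with columns $K(a_j,b_j)h_j$ is

$$H(\pi I-\Theta-\sin\Theta)+2P\,\mathrm{Diag}(P^\top H)\sin\Theta\approx\pi H.$$

**Summing up.** As a matrix, the integrand in (6) is $\approx\frac\pi2H(I+uu^\top)+\mathcal T(H)+\mathrm{Tr}(\Lambda)B$. By (5),

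$$\int_0^1\mathrm{Tr}(\Lambda)\,d\tau=\langle N(W,W^*),H\rangle=g.$$

Thus $\|R\|=O(\rho)\|H\|$, and it remains to take $\rho$ small enough. □

We fix this $\rho$ from now on. The expansion tells us what one gradient step does to the Frobenius distance.

**Lemma A.2.** *If $\|W\|_2,\|W^*\|_2\le\rho$, $d\ge100$ and $0<\eta\le\frac1{3d}$, then*

$$\|H+\eta\nabla\mathsf L(W)\|_F\le\big(1-\eta(\mu-0.001-2|g|)\big)\|H\|_F.$$

*Proof.* Let $N=N(W,W^*)$, so that $g=\langle N,H\rangle$. Lemma A.1 becomes

$$-\nabla\mathsf L(W)=\mathcal S(H)+g(B-N)+R,\qquad\mathcal S(X)=\tfrac\pi2X(I+uu^\top)+\mathcal T(X)+\langle N,X\rangle N.\tag{7}$$

The three summands of $\mathcal S$ are self-adjoint, with spectra in $[\frac\pi2,\frac\pi2(d+1)]$, $[-1,1]$ and $[0,d]$. So the spectrum of $\mathcal S$ lies in $[\mu,3d]$, and $\|H-\eta\mathcal S(H)\|_F\le(1-\mu\eta)\|H\|_F$.

The inequality $\|\bar v-\bar w\|_2\le2\|v-w\|_2/\|w\|_2$ gives $\|a_j-b_j\|_2\le4\tau\|h_j\|_2$. Integrating over $\tau$ yields $\|B-N\|_F\le2\|H\|_F$. The triangle inequality finishes the proof. □

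## B Phase I: An Invariant Region

*Proof for Theorem 3.2.* Take $r_0=\rho/100$. Put $z=\|s\|_2+|g|$ and $y=\frac{5z}{4d}$. We show by induction that every iterate satisfies

$$\frac{\|H\|_F}{\sqrt d}+\frac y{20}\le r,\qquad\|\mathrm{Diag}(H)\|_2+y\le13r,\qquad\|H\|_2+y\le60r.\tag{8}$$

Initially $\|H\|_2\le\frac23r$ and $z\le(\frac\pi2\sqrt d+d)\|H\|_2$. So $y\le r$, and (8) holds.

Assume (8) at some step, with step size $\eta$ and noise $E$. Mark values at the next step by $+$. Since $\|W\|_2\le61r\le\rho$, Lemma A.1 gives

$$H^+=H-\eta\big(\tfrac\pi2H+\mathcal T(H)+su^\top+gB+Z\big),\qquad Z=R-E.\tag{9}$$

By (8) and $\sqrt d\ge10$, we have $\|Z\|_2\le3.3r$ and $\|Z\|_F\le0.33r\sqrt d$.

**1. The three norms.** We claim that

$$\begin{aligned}
\|H^+\|_F/\sqrt d&\le(1-\mu\eta)\|H\|_F/\sqrt d+\eta\,(z/20+0.33r),\\
\|\mathrm{Diag}(H^+)\|_2&\le(1-\mu\eta)\|\mathrm{Diag}(H)\|_2+\eta\,(z+3.3r),\\
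\|H^+\|_2&\le(1-\mu\eta)\|H\|_2+\eta\,(1.01z+29.3r).
\end{aligned}\tag{10}$$

The first line follows from Lemma A.2, since $(0.001+2|g|)r+\pi r/\sqrt d\le z/20+0.33r$.

The second line follows from the diagonal of (9), which reads $H_{jj}^+=(1-\mu\eta)H_{jj}-\eta(s_j+gB_{jj}+Z_{jj})$.

For the third line, write

$$H-\eta\big(\tfrac\pi2H+su^\top\big)=H\big(I-\tfrac\pi2\eta(I+uu^\top)\big).$$

The last factor has eigenvalues in $[0,1-\frac\pi2\eta]$. Now use $\|\mathcal T(H)\|_2\le\|H\|_2+26r$ from (8), and $\|B\|_2\le1.001$ from (4).

Since $\eta\le\frac1{3d}$, the third line also gives $\|H^+\|_2\le\|H\|_2+y+r\le61r$. Hence $\|W^+\|_2\le\rho$.

**2. The update of $s$.** Multiplying (9) on the right by $\frac\pi2u$ gives

$$s^+=\big(1-\tfrac\pi2\eta(d+1)\big)s-\tfrac\pi2\eta\big(\mathcal T(H)+Z+gB\big)u.$$

Here $\|(\mathcal T(H)+Z)u\|_2\le\sqrt d\,(\|H\|_F+\|Z\|_F)\le1.33rd$ and $\|Bu\|_2\le1.001\sqrt d\le0.101d$. Thus

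$$\|s^+\|_2\le(1-1.5\eta d)\|s\|_2+\eta d\,(0.16|g|+2.1r).\tag{11}$$

**3. The update of $g$.** Let $N=N(W,W^+)$. By (5), (9) and the self-adjointness of $\mathcal T$,

$$g^+=\big(1-\eta\langle N,B\rangle\big)g-\eta\,s^\top Nu-\eta\big\langle\tfrac\pi2N+\mathcal T(N),H\big\rangle-\eta\langle N,Z\rangle.$$

By (4), $N$ and $B$ are within $0.001$ of $I$ in spectral norm. Their columns have norm at most $1$, so $0.99d\le\langle N,B\rangle\le d$. Since $\frac\pi2I+\mathcal T(I)=\mu I$, we also have $\|\frac\pi2N+\mathcal T(N)\|_F\le0.6\sqrt d$. The last two inner products are therefore at most $0.6rd$ and $0.33rd$ in absolute value. Thus

$$|g^+|\le(1-0.99\eta d)|g|+\eta d\,\big(1.01\|s\|_2/\sqrt d+r\big).\tag{12}$$

**4. Closing the induction.** Adding (11) and (12) gives $z^+\le(1-0.83\eta d)z+3.1\eta dr$. Multiply by $\frac5{4d}$ and use $\mu y\le0.01z$ to get

$$y^+\le(1-\mu\eta)y+\eta\,(4r-1.01z).$$

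Add this to the three lines of (10), with weights $\frac1{20}$, $1$ and $1$. The coefficient of $z$ becomes nonpositive in each. So the three left sides in (8) are multiplied by $1-\mu\eta$ and then increased by at most

$$0.53\,\eta r\le\mu\eta\cdot r,\qquad7.3\,\eta r\le\mu\eta\cdot13r,\qquad33.3\,\eta r\le\mu\eta\cdot60r,$$

respectively. Hence (8) holds at the next step, which proves the two bounds on $H_t$.

Finally, (8) gives $\|s\|_2/\sqrt d\le\frac\pi2\|H\|_2\le30\pi r$, and $1.01\cdot30\pi+1<0.49\cdot197$. By (12),

$$|g^+|\le(1-0.99\eta d)|g|+0.49\,\eta d\cdot197r\le\big(1-\tfrac12\eta d\big)\max\{|g|,197r\}.\qquad\square$$

## C Phase II: Contraction

*Proof for Theorem 3.3.* By Theorem 3.2, $\|W_t\|_2\le61r\le\rho$. Since $\mu-0.001-394r>\frac12$, Lemma A.2 gives

$$\|H_t+\eta_t\nabla\mathsf L(W_t)\|_F\le\big(1-\tfrac12\eta_t\big)\|H_t\|_F.$$

Now expand the squared norm of $H_{t+1}=(H_t+\eta_t\nabla\mathsf L(W_t))+\eta_tE_t$. The cross term has conditional mean zero, and the last term is at most $\eta_t^2\varepsilon^2$. □

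This completes the proof of Theorem 3.1. The two remarks below are not part of it.

**Remark (one point convexity).** Identity (7) also recovers [4, Theorem 3.3]. With $N=N(W,W^*)$, convexity of the Euclidean norm gives $\langle B,H\rangle\le\langle N,H\rangle$. Hence $-2\|H\|_F^2\le\langle B-N,H\rangle\le0$. So whenever $\|W\|_2,\|W^*\|_2\le\rho$ and $g\le0.1$,

$$\langle-\nabla\mathsf L(W),H\rangle\ge(\mu-0.001-0.2)\|H\|_F^2\ge0.36\|H\|_F^2.$$

**Remark (Phase II needs a cap on the step size).** Let $W^*=0$ and $\varepsilon=0$. Take $W_0\ne0$ so small that Phase II starts at once. By the previous remark, $\nabla\mathsf L(W_0)\ne0$. Fix $T=2$ and let $\alpha\to\infty$. Then the condition on $T$ holds, $\eta\to\infty$, and $V=I+W_1$ has $\|V\|_F=\Theta(\eta)$.

Write $f_1=f(x,W_1)$. Homogeneity gives $\langle\nabla\mathsf L(W_1),V\rangle=2\pi\,\mathbb E[(f_1-f(x,0))f_1]$. The units are nonnegative, so $\mathbb E f_1^2\ge\frac12\|V\|_F^2$. Hence $\|\nabla\mathsf L(W_1)\|_F=\Omega(\eta)$ and $\|W_2-W^*\|_F^2=\Omega(\eta^4)$. For large $\eta$, this exceeds the bound $\eta G_F^2/\delta$.
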